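\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}

\def\rT{\mathrm{T}}
\def\Tr{\mathrm{Tr}}
\def\Re{\mathrm{Re}}
\def\diag{\mathrm{diag}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\bE{\mathbf{E}}
\def\bJ{\mathbf{J}}
\def\bL{\mathbf{L}}
\def\br{\mathbf{r}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cG{\mathcal{G}}
\def\cP{\mathcal{P}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\def\cX{\mathcal{X}}
\def\cZ{\mathcal{Z}}
\def\sa{\mathsf{a}}
\def\sbb{\mathsf{b}}
\def\scc{\mathsf{c}}
\def\wh{\widehat}
\def\Proof{\noindent{\bf Proof. }}
\def\Endproof{\hfill$\blacksquare$}

\begin{document}

\begin{frontmatter}

\title{Optimal Direct Coupling Coherent Quantum Filtering Is NP-hard, with a Weak-Coupling Tractability Threshold at Twice the Plant Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the computational complexity of designing a coherent quantum observer which is directly coupled to a quantum harmonic oscillator. The cost, introduced by Vladimirov and Petersen, is a discounted mean square estimation error plus $\lambda$ times a quadratic back-action penalty. We prove that the problem is NP-hard and, unless P${}={}$NP, has no polynomial-time approximation scheme. This holds even when the observer has the order of the plant, starts in the vacuum state and estimates all the plant variables with unit weights. The proof rests on a weak-coupling formula for the global optimum. It applies to observers with an injective output matrix, prepared in the state which minimizes the mean square of their output. The formula gives the largest cost reduction achievable by coupling, with a relative error $O(1/\lambda)$ whose constant depends on the conditioning of the data and not on the dimensions. For such observers and large $\lambda$, one semidefinite program determines this reduction within a factor $2+O(1/\lambda)$. If the observer order is at least twice the plant order, the factor improves to $1+O(1/\lambda)$, and the program also yields a correspondingly near-optimal observer. The order ratio two is sharp: at every smaller rational ratio, some constant relative accuracy is NP-hard to achieve for all sufficiently large $\lambda$.
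\end{abstract}

\end{frontmatter}

\section{Introduction}

In classical linear systems theory, mean square optimal filters and controllers have the order of the plant and are computed from Riccati equations \cite{KS}. Coherent quantum control seeks a similar theory for filters and controllers which are themselves quantum systems and interact with the plant without measurements \cite{JNP,MJ,NJP}. Their state-space matrices must come from a Hamiltonian, which leads to nonconvex design problems. These have been approached through rank-constrained matrix inequalities \cite{NJP}, first-order optimality conditions \cite{VP13a,VP13b} and gradient descent \cite{SVP}. Such methods do not certify global optimality. One would therefore like to know whether an efficient global solution exists at all.

The simplest setting for this question is a closed system of two directly coupled quantum harmonic oscillators \cite{P14}. Vladimirov and Petersen \cite{VP16,VP} posed a coherent quantum filtering (CQF) problem for such a system, with a discounted mean square error and a penalty on the back-action of the observer. Their motivation was that Hamiltonian structure might make the optimality equations solvable. They obtained a Lie-algebraic form of these equations for equal plant and observer orders \cite[Sections 7, 8]{VP} and a lower bound for the error under a small-gain condition \cite[Section 6]{VP}. They also found the weak-coupling behaviour of the optimum in a subclass of observers whose energy matrix copies that of the plant \cite[Section 9]{VP}. The global problem was left unsolved.

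We show that this CQF problem is NP-hard, even to approximate within a fixed factor greater than one. The hard instances are of the kind considered in \cite[Section 9]{VP}, with the observer left unrestricted: the plant order $n$ equals the observer order $\nu$, and the error is the difference of the two vectors of dynamic variables. All weighting matrices are identity matrices, and only the energy matrix and the initial covariance matrix of the plant vary.

We also locate the order at which this obstruction disappears in the weak-coupling regime. Here the observer is assumed to have an injective output matrix and to start in the ground state of its squared output. The quantity of interest is the gain, that is, the largest amount by which coupling can lower the cost. We compute it up to a relative error $O(1/\lambda)$, where $\lambda$ is the penalty weight. The main difficulty is that the energy matrix of the observer is unpenalized, so that it may be arbitrarily large, indefinite or close to the stability boundary. Our estimate is uniform over all such matrices and all dimensions.

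The resulting formula asks for one frequency per observer mode and an orthonormal basis of modes. Every plant mode offers two spectral lines, which correspond to beam splitter and two-mode squeezing interactions. The $\nu/2$ observer modes thus compete for $n$ lines. If $\nu\geqslant 2n$, the choice reduces exactly to a semidefinite program. If $\nu/n$ is any fixed rational number below two, it encodes three-dimensional matching.

The closest complexity results concern other problems. NP-hardness is known for constrained static feedback \cite{BT} and, recently, for unconstrained static output feedback \cite{ACNT,L} and for the choice of Gaussian probe states \cite{Probe}. In contrast, classical full-order dynamic design is tractable; see \cite{KS,ZT}. We know of no earlier published hardness theorem for coherent quantum filtering. Our relaxation is modelled on the passage from projective to generalized measurements in quantum detection theory \cite{H}. Its exactness is akin to the optimality of projective measurements for linearly independent states \cite{E}, and its finite form uses the factorization idea of \cite{R}. The factor two comes from a fourth-moment argument familiar from noncommutative Khintchine inequalities \cite{HM}; a related comparison of the two classes of measurements is given in \cite{KO}. The combinatorial input is Petrank's gap theorem \cite{Pet}.

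Section~\ref{sec:prob} states the problem and our assumptions. Section~\ref{sec:bounds} bounds the plant-observer correlations by the back-action. Section~\ref{sec:weak} derives the weak-coupling formula. Section~\ref{sec:sdp} treats the semidefinite relaxation. Section~\ref{sec:hard} proves NP-hardness, and Section~\ref{sec:conc} concludes.

\section{Discounted filtering problem for directly coupled oscillators}\label{sec:prob}

We write $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the trace, Frobenius and operator norms, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\br(\cdot)$ for the spectral radius.

Following \cite{VP}, let $X$ and $\xi$ be the vectors of $n$ plant variables and $\nu=2m$ observer variables, with $n$ even. The combined vector $\cX$ satisfies $[\cX,\cX^\rT]=2i\Theta$, where $\Theta=\diag(\Theta_1,\Theta_2)$ is real, antisymmetric and nonsingular. The Hamiltonian $\frac12\cX^\rT R\cX$ generates the dynamics
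\[
 \dot\cX=2\Theta R\cX,\qquad
 R=\begin{bmatrix}K&L\\L^\rT&M\end{bmatrix}.
\]
The plant energy matrix $K\succ0$ is given. So is the matrix $\Sigma=\Re\bE(\cX(0)\cX(0)^\rT)=\diag(\Sigma_1,\Sigma_2)$, which satisfies $\Sigma+i\Theta\succcurlyeq0$ and hence $\Sigma\succ0$. An observer is a pair of real matrices $L$ and $M=M^\rT$. For a given horizon $\tau>0$, it is \emph{admissible} if $2\Theta R-\frac1{2\tau}I$ is Hurwitz. Its cost is
\begin{equation}\label{cost}
 \cZ=\bE_\tau(E^\rT E)+\lambda\bE_\tau(\eta^\rT\Pi\eta),
\end{equation}
where
\[
 E=S_1X-S_2\xi,\qquad \eta=L\xi,
\]
and $\bE_\tau(\cdot)=\frac1\tau\int_0^\infty\re^{-t/\tau}\bE(\cdot)\rd t$. The real matrices $S_1$, $S_2$, $\Pi\succ0$ and the weight $\lambda>0$ are given. The CQF problem is to find the infimum $\cZ_*$ of (\ref{cost}) over admissible observers.

Replacing $(R,\lambda,\tau)$ with $(2\tau R,\lambda/(2\tau)^2,\frac12)$ preserves admissibility and cost. \emph{We therefore take $\tau=\frac12$ throughout.}

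Our standing assumption on the observer is
\begin{equation}\label{ground}
 \Theta_2=J,\quad \Sigma_2=I,\quad
 S_2^\rT S_2\succ0,\quad [S_2^\rT S_2,J]=0,
\end{equation}
where
\[
 J:=I_m\otimes\bJ,\qquad
 \bJ:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
By Williamson's theorem \cite{dG}, a linear change of $\xi$ produces (\ref{ground}) whenever $S_2$ is injective and the observer starts in the ground state of $\xi^\rT S_2^\rT S_2\xi$. The plant is not restricted further. Hardness under (\ref{ground}) implies hardness of the general problem.

For square matrices $a$, $b$, we use the operator
\[
 \bL_{a,b}(U):=\int_0^\infty\re^{-t}\re^{ta}U\re^{tb}\rd t,
\]
which gives the solution of $Y-aY-Yb=U$. If $a+a^\rT\preccurlyeq\rho_1I$ and $b+b^\rT\preccurlyeq\rho_2I$ with $\rho_1+\rho_2<2$, then
\begin{equation}\label{Lnorm}
 \|\bL_{a,b}(U)\|_p\leqslant\frac{2\|U\|_p}{2-\rho_1-\rho_2},
 \qquad p=1,2,\infty.
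\end{equation}
Put $A:=\Theta_1K$, $\alpha:=JM$ and $\cA:=\Theta R$. The discounted second moments form the matrix
\[
 \cP:=\begin{bmatrix}P&C^\rT\\C&Q\end{bmatrix}
 :=\Re\bE_\tau(\cX\cX^\rT)=\bL_{\cA,\cA^\rT}(\Sigma).
\]
It satisfies $\cP\succ0$, $\cP+i\Theta\succcurlyeq0$ and
\begin{equation}\label{ALE}
 \cP-\Sigma=\cA\cP+\cP\cA^\rT.
\end{equation}
The blocks of (\ref{ALE}) are
\begin{align}
 P-\Sigma_1&=AP+PA^\rT+\Upsilon,\label{e11}\\
 C&=\alpha C+CA^\rT+JL^\rT P+QL^\rT\Theta_1^\rT,\label{e21}\\
 Q-I&=\alpha Q+Q\alpha^\rT+JL^\rT C^\rT+CLJ^\rT,\label{e22}
\end{align}
where $\Upsilon:=\Theta_1LC+(\Theta_1LC)^\rT$.

Since $K\succ0$, the spectrum of $A$ is imaginary. Hence the uncoupled plant has the moment matrix $P_1:=\bL_{A,A^\rT}(\Sigma_1)$, and the observer $L=0$, $M=0$ has the cost
\[
 \cZ_0:=\Tr(S_1P_1S_1^\rT)+\Tr(S_2S_2^\rT).
\]
By (\ref{quiet}) below, no uncoupled observer does better. We call
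\[
 \cG:=\cZ_0-\cZ_*
\]
the \emph{gain}. With the notation
\[
 S:=S_2^\rT S_1,\qquad
 \ell:=\sqrt{\bE_\tau(\eta^\rT\Pi\eta)}=\sqrt{\Tr(\Pi LQL^\rT)},
\]
we have $\cZ=\bE_\tau(E^\rT E)+\lambda\ell^2$ and
\begin{align}
 \bE_\tau(E^\rT E)-\cZ_0={}&\Tr(S_1(P-P_1)S_1^\rT)-2\langle S,C\rangle\nonumber\\
 &+\Tr(S_2(Q-I)S_2^\rT).\label{split}
\end{align}
The conditioning of the data is measured by any number $\kappa\geqslant1$ which bounds from above the six quantities
\begin{equation}\label{kappa}
 \begin{gathered}
 \br(P_1\Sigma_1^{-1}),\quad \br(\Sigma_1P_1^{-1}),\quad \br(P_1\Pi^{-1}),\\
 \br(S_1P_1S_1^\rT),\quad \br(S_2^\rT S_2),\quad \br((S_2^\rT S_2)^{-1}).
 \end{gathered}
\end{equation}
A bound on $\kappa$ limits neither the dimensions nor the frequencies of the plant. In Sections~\ref{sec:bounds} and \ref{sec:weak}, the symbols $\lesssim$ and $O(\cdot)$ hide constants which depend on $\kappa$ alone.

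\section{Dimension-free bounds in terms of the back-action}\label{sec:bounds}

A change of plant variables $X\mapsto HX$ acts on the data by
\begin{equation}\label{change}
 \begin{gathered}
 A\mapsto HAH^{-1},\quad L\mapsto H^{-\rT}L,\quad S_1\mapsto S_1H^{-1},\\
 N\mapsto HNH^\rT\quad\text{for }N=\Theta_1,\Sigma_1,P_1,\Pi.
 \end{gathered}
\end{equation}
It preserves both terms of the cost and the quantities (\ref{kappa}). In this section and in the proof of Theorem~\ref{th:weak}, we use it to arrange $P_1=I$. Then $\kappa^{-1}I\preccurlyeq\Sigma_1\preccurlyeq\kappa I$, $\Pi\succcurlyeq\kappa^{-1}I$, $\|S_1\|_\infty^2\leqslant\kappa$, $\|S\|_\infty\leqslant\kappa$, and
\begin{equation}\label{white}
 A+A^\rT=I-\Sigma_1\preccurlyeq(1-\kappa^{-1})I,
 \qquad \|\Theta_1\|_\infty\leqslant1.
\end{equation}
The last inequality follows from $P_1+i\Theta_1\succcurlyeq0$.

Let
\[
 w:=\tfrac1{\sqrt2}\begin{bmatrix}1\\i\end{bmatrix},\qquad V:=I_m\otimes w.
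\]
Then $JV=iV$, and the matrix $[V\ \overline V]$ is unitary. Real symmetric matrices $M$ which commute with $J$ correspond to Hermitian matrices $h$ of order $m$ through
\begin{equation}\label{Mh}
 h=V^*MV,\qquad M=2\Re(VhV^*).
\end{equation}
We call such matrices \emph{passive}. They conserve the number of quanta and need not be positive semi-definite.

Fix an arbitrary admissible observer. The first lemma measures the distance of its moment matrix $Q$ from that of the vacuum.

\begin{lem}\label{lem:Q}
The number $q:=\sqrt{\Tr(Q-I)}$ is real, and
\begin{align}
 \Tr(S_2(Q-I)S_2^\rT)&\geqslant q^2/\kappa,\label{quiet}\\
 \Tr(Q+Q^{-1}-2I)&\leqslant2q^2.\label{QQ}
\end{align}
There are a symplectic matrix $W\succ0$ and a passive matrix $D\succcurlyeq I$ such that $Q=TT^\rT$ with $T:=WD^{1/2}$, and
\begin{equation}\label{TD}
 \|T-I\|_2\leqslant q,\quad
 \|I-D^{-1/2}\|_2\leqslant\|I-D^{-1}\|_2\leqslant q.
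\end{equation}
\end{lem}
\Proof
From $Q+iJ\succcurlyeq0$ we get $V^*QV\succcurlyeq I$. By (\ref{Mh}), $\Tr(N(Q-I))\geqslant0$ for every passive $N\succcurlyeq0$. The choices $N=I$ and $N=S_2^\rT S_2-\kappa^{-1}I$ show that $q$ is real and that (\ref{quiet}) holds.

Williamson's theorem and the symplectic polar decomposition \cite{dG} give $Q=WDW$ with $W$, $D$ as stated. Since $JWJ^\rT=W^{-1}$ and $D$ commutes with $J$,
\[
 \Tr(W^sD^t)=\tfrac12\Tr((W^s+W^{-s})D^t)\geqslant\Tr D^t
\]
for real $s,t$. Thus $\Tr T\geqslant\nu$, so that $\|T-I\|_2^2=\Tr Q-2\Tr T+\nu\leqslant q^2$. Also, $\|I-D^{-1}\|_2^2\leqslant\Tr(D-I)\leqslant q^2$. This proves (\ref{TD}). Finally, $\Tr Q^{-1}\leqslant\Tr W^{-2}=\Tr W^2\leqslant\Tr Q$, which gives (\ref{QQ}).
\Endproof

We normalize the observer variables by $T$ and put
\begin{gather*}
 \wh C:=T^{-1}C,\qquad \wh L:=LT,\qquad \wh\alpha:=T^{-1}\alpha T,\\
 \wh J:=T^{-1}JT^{-\rT}=JD^{-1}.
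\end{gather*}
Then $\|\wh J\|_\infty\leqslant1$ and $\|\Pi^{1/2}\wh L\|_2=\ell$, whence $\|\wh L\|_2\lesssim\ell$. Also, $\wh C^\rT\wh C\preccurlyeq P$ because $\cP\succ0$. The next lemma needs no smallness condition on $L$ or $M$.

\begin{lem}\label{lem:C}
Every admissible observer satisfies
\begin{equation}\label{Cbound}
 \|\wh C\|_2\lesssim\ell,\qquad
 \|\Upsilon\|_1+\|P-I\|_1\lesssim\ell^2.
\end{equation}
\end{lem}
\Proof
Let $x:=\|\wh CP^{-1}\|_2$ and $y:=\|\wh C\|_2$. By (\ref{e11}), $P-I=\bL_{A,A^\rT}(\Upsilon)$. Since $LC=\wh L\wh C$, the bounds (\ref{Lnorm}) and (\ref{white}) give
\begin{equation}\label{Py}
 \|P-I\|_1\leqslant\kappa\|\Upsilon\|_1\lesssim\ell y.
\end{equation}
Multiply (\ref{ALE}), (\ref{e11}), (\ref{e22}) by $\cP^{-1}$, $P^{-1}$, $Q^{-1}$, respectively, and take traces. The matrices $\cA$, $A$, $\alpha$ are traceless. Subtracting the first identity from the sum of the other two yields
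\begin{multline*}
 \Tr(\cP^{-1}\Sigma)-\Tr(P^{-1}\Sigma_1)-\Tr Q^{-1}\\
 =2\Tr(\Theta_1\wh L\wh CP^{-1})+2\Tr(\wh J\wh L^\rT\wh C^\rT)
 \lesssim\ell(x+y).
\end{multline*}
By block inversion, $(\cP^{-1})_{22}\succcurlyeq Q^{-1}$ and
\[
 (\cP^{-1})_{11}\succcurlyeq P^{-1}+P^{-1}\wh C^\rT\wh CP^{-1}.
\]
The left-hand side above is therefore at least $x^2/\kappa$, and $x^2\lesssim\ell(x+y)$.

Let $N$ be the spectral projection of $P$ for the interval $(2,\infty)$. Then
\begin{align*}
 y^2&=\|\wh C(I-N)\|_2^2+\|\wh CN\|_2^2\\
 &\leqslant4x^2+\Tr(PN)\leqslant4x^2+2\|P-I\|_1.
\end{align*}
Together with (\ref{Py}), this gives $x^2+y^2\lesssim\ell(x+y)$. Hence $y\lesssim\ell$, and (\ref{Py}) completes the proof.
\Endproof

\section{Weak-coupling behaviour of the global optimum}\label{sec:weak}

For a passive matrix $M$, the matrix $JM$ is antisymmetric, and we define
\begin{equation}\label{YU}
 \begin{gathered}
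 Y_M:=\bL_{-JM,A}(S),\quad U_M:=J^\rT Y_MP_1+Y_M\Theta_1,\\
 v(M):=\|U_M\Pi^{-1/2}\|_2^2.
 \end{gathered}
\end{equation}
These definitions apply in arbitrary plant coordinates. Under (\ref{change}), $U_M$ becomes $U_MH^\rT$, so that $v(M)$ is invariant and $\Pi^{-1}U_M^\rT$ transforms as a coupling matrix. We also introduce the $(m\times n)$ frequency response
\begin{equation}\label{F}
 F(\omega):=\scc(i\omega I+\sa)^{-1}\sbb,
\end{equation}
where
\[
 \sa:=I-A,\quad \sbb:=(P_1+i\Theta_1)\Pi^{-1/2},\quad \scc:=\sqrt2\,V^*S.
\]

\begin{lem}\label{lem:spec}
The maximum of $v(M)$ over passive matrices exists and equals
\begin{equation}\label{V}
 \cV:=\max\sum_{k=1}^m|u_k^*F(\omega_k)|^2,
\end{equation}
where the maximum is over orthonormal bases $u_1,\ldots,u_m$ of $\mathbb C^m$ and real $\omega_1,\ldots,\omega_m$. A maximizer of (\ref{V}) gives one of $v$ through (\ref{Mh}) with $h=\sum_k\omega_ku_ku_k^*$.
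\end{lem}
\Proof
The matrix $y:=\sqrt2\,V^*Y_M$ satisfies $ihy+y\sa=\scc$, and $\sqrt2\,V^*U_M=-iy(P_1+i\Theta_1)$. Since $U_M$ is real, $v(M)=\|y\sbb\|_2^2$. If $h=\sum_k\omega_ku_ku_k^*$, then $u_k^*y\sbb=u_k^*F(\omega_k)$, so that $v(M)$ is the sum in (\ref{V}). The maximum exists because the unitary group is compact and $F$ is continuous and vanishes at infinity.
\Endproof

The following theorem shows that $\cV$ governs the trade-off between error and back-action for all admissible observers, passive or not.

\begin{thm}\label{th:weak}
Under (\ref{ground}), there is a constant $c>0$, depending only on $\kappa$, with the following properties.

(a) Every admissible observer satisfies
\begin{equation}\label{tradeoff}
 \bE_\tau(E^\rT E)\geqslant\cZ_0-2\sqrt{\cV}\,\ell-c\ell^2.
\end{equation}

(b) If $\lambda>c$ and $M$ is passive, the observer with
\begin{equation}\label{Lopt}
 L=\lambda^{-1}\Pi^{-1}U_M^\rT
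\end{equation}
is admissible, and $\cZ_0-\cZ\geqslant(1-\frac c\lambda)v(M)/\lambda$.

(c) If $\lambda>c$, the gain satisfies
\begin{equation}\label{gain}
 \Big(1-\frac c\lambda\Big)\cV\leqslant\lambda\cG
 \leqslant\Big(1-\frac c\lambda\Big)^{-1}\cV.
\end{equation}
\end{thm}
\Proof
We take $P_1=I$. Part (a) is proved in three steps.

\emph{Step 1: a stable equation for the correlations.}
Put
\[
 \Xi:=\wh J\wh L^\rT\wh C^\rT,\qquad \beta:=\wh\alpha+\Xi.
\]
By Lemma~\ref{lem:C}, $\|\Xi\|_1\lesssim\ell^2$. Equations (\ref{e22}) and (\ref{e21}) become
\begin{align}
 \beta+\beta^\rT&=I-T^{-1}T^{-\rT}\preccurlyeq I,\label{beta}\\
 \wh C-\beta\wh C-\wh CA^\rT
 &=\wh J\wh L^\rT P+\wh L^\rT\Theta_1^\rT-\Xi\wh C.\label{Ceq}
\end{align}
In view of (\ref{Lnorm}), (\ref{white}) and (\ref{beta}), the operator $\bL_{\beta^\rT,A}$ has norm at most $2\kappa$ with respect to each of the three matrix norms. In particular,
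\[
 \wh Y:=\bL_{\beta^\rT,A}(S)
\]
satisfies $\|\wh Y\|_\infty\lesssim1$.

The matrix $P$ may have a few large eigenvalues. To suppress them, let
\[
 G:=2(I+P)^{-1},\qquad Z:=\wh CG,\qquad \Delta:=P-I.
\]
Then $\|G\|_\infty\leqslant2$ and $PG=2I-G$. Also,
\[
 Z^\rT Z\preccurlyeq GPG\preccurlyeq I,\qquad
 \|I-G\|_2^2\leqslant\|\Delta\|_1\lesssim\ell^2.
\]
From $\Delta-A\Delta-\Delta A^\rT=\Upsilon$ and (\ref{white}), we get
\begin{align*}
 A^\rT G-GA^\rT&=\tfrac12G(\Delta A^\rT-A^\rT\Delta)G\\
 &=\tfrac12G(\Sigma_1\Delta-\Upsilon)G.
\end{align*}
Multiplying (\ref{Ceq}) on the right by $G$ now gives
\begin{align*}
 Z-\beta Z-ZA^\rT={}&\wh J\wh L^\rT+\wh L^\rT\Theta_1^\rT\\
 &+(\wh J\wh L^\rT-\wh L^\rT\Theta_1^\rT)(I-G)\\
 &-\Xi Z+\tfrac12Z(\Sigma_1\Delta-\Upsilon)G.
\end{align*}
The last two lines have trace norm $O(\ell^2)$. The inner product of the left-hand side with $\wh Y$ is $\langle S,Z\rangle$. Moreover,
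\[
 C-Z=\wh C(I-G)+(T-I)\wh C
\]
has trace norm $O(\ell(\ell+q))$ by (\ref{TD}) and (\ref{Cbound}). Therefore,
\begin{equation}\label{SC}
 \langle S,C\rangle
 =\langle\wh J^\rT\wh Y+\wh Y\Theta_1,\wh L^\rT\rangle+O(\ell(\ell+q)).
\end{equation}

\emph{Step 2: comparison with a passive observer.}
Call a matrix $U$ \emph{small} if $U=U_1+U_2$ with
\[
 \|U_1\|_1\lesssim(\ell+q)^2,\qquad \|U_2\|_2\lesssim\ell+q.
\]
Smallness is preserved by addition and by linear maps whose norms with respect to $\|\cdot\|_1$ and $\|\cdot\|_2$ are $O(1)$. Since $\|U\|_2^2\leqslant\|U\|_\infty\|U_1\|_1+\|U\|_2\|U_2\|_2$,
\begin{equation}\label{small}
 U\text{ small and }\|U\|_\infty\lesssim1
 \ \Longrightarrow\ \|U\|_2\lesssim\ell+q.
\end{equation}
The symmetric matrix $I-T^{-1}T^{-\rT}$ has the eigenvalues $1-1/x$, where $x$ runs over those of $Q$. The number $2(x+1/x-2)$ bounds $(1-1/x)^2$ if $x\geqslant\frac12$, and bounds $|1-1/x|$ if $x<\frac12$. By (\ref{QQ}), this matrix is small. Hence so is
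\[
 N:=\wh\alpha+\wh\alpha^\rT=I-T^{-1}T^{-\rT}-\Xi-\Xi^\rT.
\]
Write $U_\pm:=\frac12(U\pm JUJ^\rT)$ for the parts of a matrix which commute and anticommute with $J$. The matrix
\[
 \gamma:=W^{-1}\alpha W=JWMW
\]
has the antisymmetric part $\gamma_+=JM'$, where $M':=(WMW)_+$ is passive, and the symmetric part $\gamma_-$. Since $\wh\alpha=D^{-1/2}\gamma D^{1/2}$, we have $\gamma D+D\gamma^\rT=D^{1/2}ND^{1/2}$. The anticommuting part of this identity is
\[
 \gamma_-D+D\gamma_-=D^{1/2}N_-D^{1/2}.
\]
Its solution is
\[
 \gamma_-=\int_{-\infty}^{\infty}D^{it}N_-D^{-it}\frac{\rd t}{2\cosh\pi t},
\]
as is checked in an eigenbasis of $D$ using $\int\re^{ixt}(\cosh\pi t)^{-1}\rd t=(\cosh\frac x2)^{-1}$. Thus $\gamma_-$ is small.

Next, $\beta^\rT=N+\Xi^\rT-\wh\alpha$ implies
\[
 \beta^\rT D^{-1/2}=-D^{-1/2}JM'+U,
\]
where $U:=(N+\Xi^\rT)D^{-1/2}-D^{-1/2}\gamma_-$ is small. The matrix $Y:=Y_{M'}$ satisfies $Y+JM'Y-YA=S$, and $\|Y\|_\infty\lesssim1$ by (\ref{Lnorm}). It follows that
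\[
 \wh Y-D^{-1/2}Y=\bL_{\beta^\rT,A}\big((I-D^{-1/2})S+UY\big).
\]
The right-hand side is small, and the left-hand side has operator norm $O(1)$. By (\ref{small}) and (\ref{TD}), $\|\wh Y-Y\|_2\lesssim\ell+q$. Since also $\|\wh J-J\|_2\leqslant q$, the relation (\ref{SC}) gives
\begin{align}
 \langle S,C\rangle&=\langle U_{M'},\wh L^\rT\rangle+O(\ell(\ell+q))\nonumber\\
 &\leqslant\sqrt{\cV}\,\ell+O(\ell(\ell+q)).\label{SC2}
\end{align}

\emph{Step 3: absorption of the remainder.}
Substituting (\ref{quiet}), (\ref{Cbound}) and (\ref{SC2}) into (\ref{split}), we obtain
\[
 \bE_\tau(E^\rT E)-\cZ_0\geqslant
 \frac{q^2}\kappa-2\sqrt{\cV}\,\ell-c_1\ell(\ell+q),
\]
with $c_1$ depending only on $\kappa$. Minimization over $q$ proves (a).

For (b), write $v:=v(M)$. The coupling (\ref{Lopt}) satisfies
\[
 \|L\|_\infty\lesssim\lambda^{-1},\qquad
 \|L\|_2^2\lesssim\|\Pi^{1/2}L\|_2^2=v/\lambda^2.
\]
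Split $\cA=\cA_0+\cB$ into its block diagonal and off-diagonal parts. By (\ref{white}) and the antisymmetry of $\alpha$, we have $\cA_0+\cA_0^\rT=I-\Sigma\preccurlyeq(1-\kappa^{-1})I$. Hence $\cA+\cA^\rT\preccurlyeq(1-\frac1{2\kappa})I$ once $\lambda$ exceeds a constant depending on $\kappa$, and the observer is admissible. Equation (\ref{ALE}) gives
\[
 \cP-I=\bL_{\cA,\cA^\rT}(\cB+\cB^\rT)
 =\bL_{\cA_0,\cA_0^\rT}(\cB\cP+\cP\cB^\rT).
\]
The first expression shows that $\|\cP-I\|_\infty\lesssim\lambda^{-1}$ and $\|\cP-I\|_2\lesssim\|L\|_2$. The second then shows that $\cP-I$ differs from $\bL_{\cA_0,\cA_0^\rT}(\cB+\cB^\rT)$ by $O(v/\lambda^2)$ in trace norm. The latter matrix has zero diagonal blocks and the lower left block
\[
 C_1=\bL_{\alpha,A^\rT}(JL^\rT+L^\rT\Theta_1^\rT).
\]
By duality, $\langle S,C_1\rangle=\langle U_M,L^\rT\rangle=v/\lambda$. Also, $\lambda\ell^2\leqslant\|Q\|_\infty v/\lambda$. Now (\ref{split}) yields $\cZ\leqslant\cZ_0-v/\lambda+O(v/\lambda^2)$, which proves (b) after enlarging $c$.

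The lower bound in (\ref{gain}) follows from (b) and Lemma~\ref{lem:spec}. By (a), every admissible observer satisfies
\[
 \cZ_0-\cZ\leqslant2\sqrt{\cV}\,\ell-(\lambda-c)\ell^2\leqslant\cV/(\lambda-c),
\]
which is the upper bound.
\Endproof

\noindent{\bf Example 1.}
Let $n=\nu$, $\Theta_1=J$ and $S_1=S_2=\Pi=I$. Suppose $K$ is passive and $\Sigma_1=\sigma I$ with $\sigma>1$. Then $\|F(\omega)\|_\infty^2\leqslant2(\sigma-1)^2$ and $Y_K=I$. Hence $\cV=v(K)=n(\sigma-1)^2$, and (\ref{Lopt}) gives the antisymmetric coupling $L=(\sigma-1)J/\lambda$. For the observers of \cite[Section 9]{VP}, which have $M=K$ and $L=L^\rT$, the error evolves by a linear flow of unit determinant from the moment matrix $(\sigma+1)I$. Its mean square never falls below $\cZ_0=n(\sigma+1)$, so that this subclass achieves none of the gain.
\hfill$\blacktriangle$

\section{Semidefinite relaxation and observers of twice the plant order}\label{sec:sdp}

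Let $\overline\cV$ be the value of the semidefinite program
\begin{equation}\label{SDP}
 \begin{gathered}
 \Tr(\sbb^*\Psi\sbb)\longrightarrow\max,\\
 \Psi\sa+\sa^*\Psi=y^*\scc+\scc^*y,\qquad
 \begin{bmatrix}I_m&y\\y^*&\Psi\end{bmatrix}\succcurlyeq0,
 \end{gathered}
\end{equation}
in a Hermitian matrix $\Psi$ of order $n$ and $y\in\mathbb C^{m\times n}$. Since $-\sa$ is Hurwitz, the equality constraint makes $\Psi$ a real-linear function of $y$. The inequality $\|y\|_2^2\leqslant\Tr\Psi$ then shows that the feasible set is compact. The program amounts to dropping the orthonormality requirement in (\ref{V}).

\begin{lem}\label{lem:povm}
The value $\overline\cV$ is the maximum of
\begin{equation}\label{povm}
 \sum_{k=1}^N|\gamma_k^*F(\omega_k)|^2
\end{equation}
over all $N$, all real $\omega_1,\ldots,\omega_N$ and all matrices $\Gamma=[\gamma_1\ \ldots\ \gamma_N]\in\mathbb C^{m\times N}$ with $\|\Gamma\|_\infty\leqslant1$. It is attained with $N=n$.
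\end{lem}
\Proof
Given $\Gamma$ and $g=\diag(\omega_k)$, let $z$ solve
\begin{equation}\label{z}
 igz+z\sa=\Gamma^*\scc.
\end{equation}
Then $\Psi=z^*z$ and $y=\Gamma z$ are feasible for (\ref{SDP}), and the objective $\|z\sbb\|_2^2$ equals (\ref{povm}).

Conversely, let $(\Psi,y)$ be feasible. Put $z:=\Psi^{1/2}$ and $\Gamma:=yz^+$, where $z^+$ is the pseudoinverse. Since $y^*y\preccurlyeq\Psi$, the matrix $\Gamma$ is a contraction. The matrix $\Omega:=y^*\scc-\Psi\sa$ is skew-Hermitian, and its range lies in that of $z$. Hence $\Omega z^+z=\Omega$. The Hermitian matrix $g:=-iz^+\Omega z^+$ therefore satisfies
\[
 igz=z^+\Omega=\Gamma^*\scc-z\sa,
\]
which is (\ref{z}). Write $g=O\,\diag(\omega_k)O^*$ with $O$ unitary, and replace $(z,\Gamma)$ with $(O^*z,\Gamma O)$. This represents $\Tr(\sbb^*\Psi\sbb)$ in the form (\ref{povm}) with $N=n$.
\Endproof

\begin{thm}\label{th:sdp}
Under (\ref{ground}), $\frac12\overline\cV\leqslant\cV\leqslant\overline\cV$ for all $n$ and $\nu$. If $\nu\geqslant2n$, then $\cV=\overline\cV$. In this case, for $\lambda>c$, any solution of (\ref{SDP}) yields, by explicit matrix factorizations, an admissible observer with
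\begin{equation}\label{near}
 \cZ_0-\cZ\geqslant(1-c/\lambda)^2\cG.
\end{equation}
For rational data, $\overline\cV$ can be computed to relative accuracy $\varepsilon$ in time polynomial in the input length and $\ln(1/\varepsilon)$.
\end{thm}
\Proof
Lemma~\ref{lem:povm} gives $\cV\leqslant\overline\cV$. Take a maximizer $\Gamma$, $\omega_1,\ldots,\omega_n$ of (\ref{povm}), as constructed in its proof.

Suppose $m\geqslant n$. Then $\Gamma=OH$, where $O^*O=I_n$ and $0\preccurlyeq H\preccurlyeq I$. Thus $\Gamma$ is the average of the two isometries $O(H\pm i\sqrt{I-H^2})$. The sum (\ref{povm}) is convex in $\Gamma$, so that one of them is also a maximizer. Completing its columns to an orthonormal basis, with arbitrary frequencies for the added vectors, shows that $\cV=\overline\cV$ and gives a maximizer of (\ref{V}). Lemma~\ref{lem:spec} and Theorem~\ref{th:weak} turn it into an observer satisfying (\ref{near}).

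Now suppose $m<n$, and put $\rho_k:=F(\omega_k)F(\omega_k)^*$. The polar decomposition gives
\[
 [\rho_1\gamma_1\ \ldots\ \rho_n\gamma_n]=\Lambda[x_1\ \ldots\ x_n],
\]
with $\Lambda\succcurlyeq0$ and $\sum_kx_kx_k^*=I_m$. The trace norm of this matrix is $\Tr\Lambda$, and so
\[
 \Tr\Lambda\geqslant\sum_k\gamma_k^*\rho_k\gamma_k=\overline\cV.
\]
Draw indices $k_1,\ldots,k_m$ independently with the probabilities $|x_k|^2/m$. Let $\Phi$ be the square matrix with the columns $x_{k_j}/|x_{k_j}|$. Write $\Phi=\sqrt H\,[u_1\ \ldots\ u_m]$, where $H:=\Phi\Phi^*$ and the vectors $u_j$ are orthonormal. With $\mathbb E$ denoting expectation over the indices, $\mathbb EH=I$ and $\mathbb EH^2=(2-\frac1m)I$. For $t\geqslant0$, we have $\sqrt t\geqslant(6t-t^2)/(4\sqrt2)$, since the substitution $t=2s^2$ turns this into $s(s-1)^2(s+2)\geqslant0$. Hence $\mathbb E\sqrt H\succcurlyeq I/\sqrt2$.

On the other hand, the Cauchy-Schwarz inequality gives
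\begin{align*}
 \Tr(\Lambda\sqrt H)
 &=\sum_{j=1}^m\frac{u_j^*\rho_{k_j}\gamma_{k_j}}{|x_{k_j}|}\\
 &\leqslant\sqrt{\cV}\,
 \Big(\sum_{j=1}^m\frac{\gamma_{k_j}^*\rho_{k_j}\gamma_{k_j}}{|x_{k_j}|^2}\Big)^{1/2}.
\end{align*}
The last sum has expectation at most $\overline\cV$. Therefore $\overline\cV/\sqrt2\leqslant(\cV\overline\cV)^{1/2}$, which gives $\cV\geqslant\overline\cV/2$.

It remains to discuss computation. We may assume that $F$ is not identically zero, which is decidable by linear algebra. The matrices $\sa$, $\scc$, $\sbb\sbb^*$ have rational real and imaginary parts. If $x$ lies in the unobservable subspace of $(\sa,\scc)$, the equality constraint gives $x^*\Psi x=0$, and hence $\Psi x=0$ and $yx=0$ on the feasible set. This subspace can thus be factored out. The solution $\Psi_0$ of $\Psi_0\sa+\sa^*\Psi_0=\scc^*\scc$ is then positive definite. With $1/t:=\Tr(\scc\Psi_0^{-1}\scc^*)$, the point $(\Psi,y)=(2t\Psi_0,t\scc)$ is strictly feasible and has a positive objective value. This value, and the radii of suitable balls inside and around the feasible set of matrices $y$, are rational numbers of polynomial bit length. The ellipsoid method \cite{GLS} therefore applies.
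\Endproof

\noindent{\bf Example 2.}
Let $f_j\in\mathbb R^m$, $j=\pm1,\ldots,\pm\frac n2$, be arbitrary vectors, and let $\epsilon>0$. Take $\Theta_1=I_{n/2}\otimes\bJ$, $\Sigma_1=3I$, $\Pi=I$, $S_2=I$ and $K=\diag_{1\leqslant j\leqslant n/2}(j/\epsilon)\otimes I_2$. Let the $j$th pair of columns of $S_1$ be
\begin{equation}\label{pair}
 \tfrac12f_j\otimes I_2+\tfrac14f_{-j}\otimes\diag(1,-1).
\end{equation}
With $e_j$ the coordinate vectors, $e_j\otimes w$ and $e_j\otimes\overline w$ are eigenvectors of $A$ with the eigenvalues $\pm ij/\epsilon$, and of $\sbb$ with the eigenvalues $2$ and $4$. Hence,
\begin{equation}\label{lines}
 \tfrac12F(\omega)F(\omega)^*=\sum_j\frac{f_jf_j^*}{1+(\omega-j/\epsilon)^2}.
\end{equation}
Now let $2\leqslant m<n$. Take the nonzero $f_j$ to be $e_3,\ldots,e_m$ and three unit vectors at angles of $120^\circ$ in the span of $e_1,e_2$. Using the same vectors in (\ref{povm}), with the last three scaled by $\sqrt{2/3}$, gives $\overline\cV\geqslant2m$. The family contains no orthonormal basis, so that $\cV$ tends to a limit smaller than $2m$ as $\epsilon\to0$. The relaxation can thus be inexact for every pair of orders with $4\leqslant\nu<2n$.
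\hfill$\blacktriangle$

\section{Computational complexity for observers of lower order}\label{sec:hard}

We use Petrank's theorem on three-dimensional matching with bounded occurrences \cite{Pet} in the following form. There are constants $\delta_0>0$ and $d\geqslant2$, with $d$ an integer, for which the following task is NP-hard. The input is a family of distinct triples in $\{1,\ldots,r\}$, with each point in at most $d$ triples. One must distinguish between two cases:
\begin{itemize}
\item[(Y)] some pairwise disjoint triples cover all $r$ points;
\item[(N)] pairwise disjoint triples never cover more than $(1-\delta_0)r$ points.
\end{itemize}
For each triple, place the three columns of the orthogonal matrix
\[
 \frac13\begin{bmatrix}1&-2&-2\\-2&1&-2\\-2&-2&1\end{bmatrix}
\]
in the corresponding coordinates of $\mathbb R^r$. Let $B$ be the matrix formed from all these unit vectors. It has at most $dr$ columns, and $BB^\rT$ is diagonal with entries at most $d$.

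The inner product of two columns of $B$ is a multiple of $\frac19$. Since $1\equiv-2\pmod3$, nine times this product is congruent modulo 3 to the size of the intersection of the two triples. In particular, \emph{columns from distinct intersecting triples are never orthogonal}.

\begin{lem}\label{lem:gap}
Let a finite family of vectors $f_j$ in $\mathbb C^m=\mathbb C^r\oplus\mathbb C^{m-r}$ consist, up to phase factors, of

(i) all the columns of $B$;

(ii) all the vectors $de_k$ with $r<k\leqslant m$;

(iii) any vectors in $\mathbb C^{m-r}$ of squared length at most $d$.

Put $\cW_0:=r+d^2(m-r)$ and
\[
 \cW:=\max\sum_{k=1}^m\max_j|u_k^*f_j|^2,
\]
where the outer maximum is over orthonormal bases. Then $\cW=\cW_0$ in case (Y), and $\cW\leqslant\cW_0-\delta_0r/324$ in case (N).
\end{lem}
\Proof
Let $\Lambda:=\diag(I_r,d^2I_{m-r})$. Define the deficit of a unit vector $u$ as $u^*\Lambda u-\max_j|u^*f_j|^2$. Since $\Tr\Lambda=\cW_0$, the number $\cW_0-\cW$ is the least total deficit of an orthonormal basis.

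For $f$ of type (i) or (ii), we have $\Lambda-ff^*\succcurlyeq I-gg^*$, where $g$ is the real unit vector along $f$. For type (iii), $\Lambda-ff^*\succcurlyeq I$. Thus all deficits are nonnegative. In case (Y), the columns of the covering triples and $e_{r+1},\ldots,e_m$ form a basis of zero deficit.

Call $u$ good if its deficit is less than $1/324$. A good $u$ has an associated vector $g$ of type (i) or (ii) whose component orthogonal to $u$ is shorter than $1/18$. If $u\perp u'$ are good, their associated vectors satisfy $|g^*g'|<1/9$ and are therefore orthogonal.

Consider the vectors $g$ associated with the good elements of a basis. At most $m-r$ of them have type (ii). The others come from pairwise disjoint triples, at most three from each, so that in case (N) there are at most $(1-\delta_0)r$ of them. At least $\delta_0r$ basis vectors are then not good.
\Endproof

By approximating a positive number $x$ within a factor $\rho$, we mean computing a number in the interval $[x,\rho x]$.

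\begin{thm}\label{th:hard}
For every rational $\theta\in(0,2)$, there are $\delta,\lambda_0>0$ such that the following holds for each fixed rational $\lambda\geqslant\lambda_0$. Consider the CQF problems with rational data satisfying (\ref{ground}) and
\begin{gather*}
 \nu=\theta n,\qquad \tau=\tfrac12,\qquad \kappa=3,\qquad P_1=\Sigma_1,\\
 \Theta_1=I_{n/2}\otimes\bJ,\qquad \Pi=I,\qquad S_2=I.
\end{gather*}
On this class, it is NP-hard to approximate the gain $\cG$ within the factor $1+\delta$, and NP-hard to approximate the optimal cost $\cZ_*$ within the factor $1+\delta/\lambda$. For $\theta=1$, this remains true under the additional restriction $S_1=I$, that is, for the error $E=X-\xi$.
\end{thm}
\Proof
Take an instance of the matching problem, and let $N$ be the order of the symmetric matrix
\[
 H:=\begin{bmatrix}0&B\\B^\rT&0\end{bmatrix}.
\]
Then $N\leqslant(d+1)r$ and $\|H\|_\infty\leqslant\sqrt d$. By passing to two disjoint copies of the instance, we may assume that $N$ is even. Let $\epsilon>0$ be a small rational constant, to be chosen in terms of $\theta$ alone. In this proof, the constants in $O(\cdot)$ depend only on $d$.

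\emph{The plant for $\theta=1$.}
Take $n=\nu=2N$ and $S_1=I$. Since $H$ is symmetric, the matrix
\[
 U:=I+\epsilon H\otimes\begin{bmatrix}0&1\\0&0\end{bmatrix}
\]
satisfies $UJU^\rT=J$. Its inverse is obtained by changing the sign of $\epsilon$. Define
\begin{align*}
 K&:=U^{-\rT}\big(\diag_{1\leqslant j\leqslant N}(j/\epsilon)\otimes I_2\big)U^{-1},\\
 \Sigma_1&:=U\big(\diag_{1\leqslant j\leqslant N}(\sigma_j)\otimes I_2\big)U^\rT,
\end{align*}
where $\sigma_j=1$ for $j\leqslant r$, and $\sigma_j=1+d\epsilon$ for $j>r$. Then $K\succ0$, $\Sigma_1+iJ\succcurlyeq0$ and
\[
 A=U\big(\diag(j/\epsilon)\otimes\bJ\big)U^{-1}.
\]
Hence $A\Sigma_1+\Sigma_1A^\rT=0$, and $P_1=\Sigma_1$.

We have $V^*UV=I+\frac{i\epsilon}2H$ and $V^*U\overline V=-\frac{i\epsilon}2H$. By (\ref{F}), the columns of $\frac1{\sqrt2\epsilon}F(\omega)U^{-\rT}[V\ \overline V]$ are
\[
 \frac{\sigma_j-1}{\epsilon}\,
 \frac{(I+\frac{i\epsilon}2H)e_j}{1+i(\omega-j/\epsilon)},
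 \qquad
 \frac{\sigma_j+1}2\,\frac{-iHe_j}{1+i(\omega+j/\epsilon)},
\]
for $j=1,\ldots,N$. Put $f_j:=0$ for $1\leqslant j\leqslant r$, $f_j:=de_j$ for $r<j\leqslant N$, and $f_{-j}:=-iHe_j$ for $1\leqslant j\leqslant N$. The vector $He_j$ is a column of $B$ if $j>r$, and is of type (iii) if $j\leqslant r$. This family is therefore of the kind described in Lemma~\ref{lem:gap}.

Let $F_0(\omega)$ be the matrix with the columns $f_j/(1+i(\omega-j/\epsilon))$, where $j$ takes both signs. Since $\|U-I\|_\infty=O(\epsilon)$, there is a constant unitary matrix $\Omega$ such that
\begin{equation}\label{FF0}
 \sup_\omega\Big\|\tfrac1{\sqrt2\epsilon}F(\omega)\Omega-F_0(\omega)\Big\|_\infty=O(\epsilon).
\end{equation}

\emph{The plant for other ratios.}
Let $\theta=a/b\ne1$, with positive integers $a<2b$. Append, as direct summands, plant modes of the form used in Example 2, with the indices $j=N+1,\ldots,2bN$. For each of the first $(2a-1)N/2$ of them, add two observer modes, with the coordinate vectors $e,e'$, and put $f_j=de$, $f_{-j}=de'$. For the remaining $(2b-a)N-N/2$ modes, put $f_{\pm j}=0$. The new columns of $S_1$ are $\epsilon$ times (\ref{pair}), and the old ones are extended by zeros.

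Now $m=2aN$ and $n/2=2bN$, so that $\nu=\theta n$. The equality $P_1=\Sigma_1$ and the estimate (\ref{FF0}) persist, and Lemma~\ref{lem:gap} applies to the enlarged family. In both constructions, $m\leqslant c_\theta r$ with $c_\theta$ depending only on $\theta$, and the quantities (\ref{kappa}) are at most 3 for small $\epsilon$. The data are computable in polynomial time.

\emph{The gap.}
We have $\sum_jf_jf_j^*\preccurlyeq2d^2I$. For each $\omega$, at most one index $j$ satisfies $|\omega-j/\epsilon|<1/(2\epsilon)$. Therefore, for every unit vector $u$,
\[
 0\leqslant\max_\omega|u^*F_0(\omega)|^2-\max_j|u^*f_j|^2\leqslant8d^2\epsilon^2.
\]
In combination with (\ref{FF0}) and (\ref{V}), this gives
\[
 \big|\cV/(2\epsilon^2)-\cW\big|=O(\epsilon m).
\]
Fix a positive rational $\zeta\leqslant\delta_0/1620$, and choose $\epsilon$ so that this error is at most $\zeta r$. By Lemma~\ref{lem:gap}, $\cV/(2\epsilon^2)$ is at least $\cW_0-\zeta r$ in case (Y), and at most $\cW_0-4\zeta r$ in case (N).

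The constant $c$ in (\ref{gain}) is the same for all these instances, and $\cW_0\leqslant d^2c_\theta r$. Hence there is $\lambda_0$, depending only on $\theta$, such that $|\lambda\cG-\cV|\leqslant2\epsilon^2\zeta r$ for $\lambda\geqslant\lambda_0$. Consequently,
\begin{align*}
 \cG&\geqslant g_1:=2\epsilon^2(\cW_0-2\zeta r)/\lambda&&\text{in case (Y)},\\
 \cG&\leqslant g_2:=2\epsilon^2(\cW_0-3\zeta r)/\lambda&&\text{in case (N)}.
\end{align*}
Here, $g_1-g_2=2\epsilon^2\zeta r/\lambda$, while $\lambda g_2$ and $\cZ_0\leqslant4\nu$ are bounded by multiples of $r$ which depend only on $\theta$. For a sufficiently small $\delta>0$, independent of $\lambda$ and of the instance, we thus have
\[
 (1+\delta)g_2<g_1,\qquad
 (1+\delta/\lambda)(\cZ_0-g_1)<\cZ_0-g_2.
\]
The numbers $g_1$, $g_2$, $\cZ_0$ are computable in polynomial time. Either of the two approximations would therefore distinguish (Y) from (N).
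\Endproof

The cost of a given admissible observer with rational matrices is found by solving the linear equation (\ref{ALE}). Hence, unless P${}={}$NP, no polynomial-time algorithm can always return such an observer with $\cZ\leqslant(1+\delta/\lambda)\cZ_*$ for the class in Theorem~\ref{th:hard}. This applies, in particular, to any method based on the optimality equations of \cite{VP}.

The three theorems combine into a threshold. Fix $\kappa\geqslant3$ and consider the problems satisfying (\ref{ground}). For any $\delta>0$ and all sufficiently large $\lambda$, Theorems~\ref{th:weak} and \ref{th:sdp} approximate the gain in polynomial time within the factor $2+\delta$ at every order, and within $1+\delta$ if $\nu\geqslant2n$. By Theorem~\ref{th:hard}, the latter statement fails at every fixed rational ratio $\nu/n<2$, unless P${}={}$NP.

\section{Conclusion}\label{sec:conc}

We have proved that the discounted CQF problem with penalized back-action is NP-hard to approximate, already for a vacuum observer of the plant order which estimates all the plant variables. For observers with an injective output matrix and ground-state preparation, we have determined the globally optimal gain in the weak-coupling regime, with a relative error independent of the dimensions. Its leading term is the value of a semidefinite program when the observer has at least twice the order of the plant, and is NP-hard to approximate at every smaller rational order ratio.

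The positive results are limited to large penalty weights and to the class (\ref{ground}). As in the original problem, the energy matrix of the observer may be indefinite, and the reduction uses this freedom. We have not determined the complexity of computing the exact optimum at a fixed penalty weight for $\nu\geqslant2n$.

\end{document}
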